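# Element-wise Behavior of Subspace Iteration at Every Step from a Gaussian Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the entries, in the eigenbasis, of the vectors computed by subspace iteration for a nonsingular matrix and a real or complex Gaussian starting block. All constants are absolute: they do not depend on the spectrum, the dimension, the block size or the number of steps. For normal matrices and no Rayleigh–Ritz procedure, an explicit formula gives each entry within a factor $L$ with probability at least $1-CL^{-c}$.

Our main theorem concerns Hermitian matrices of order at least three with distinct eigenvalues, which may be arbitrarily close. Each individual Ritz vector is, up to normalization, the entrywise product of an explicit profile and a vector for which every rare Gaussian event remains rare. In the real case at most two entries are exceptional, and for them we prove only an upper bound. The profile is given by two roots of a scalar equation involving the computed Ritz value and a random effective block size. When an explicit a priori parameter is small, we also obtain a deterministic two-sided formula for every entry of the Ritz vector.

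## 1 Introduction

Subspace iteration approximates dominant eigenvectors of $A\in\mathbb F^{n\times n}$, where $\mathbb F=\mathbb R$ or $\mathbb C$, from a starting block $X\in\mathbb F^{n\times m}$. We consider its two standard forms.

> **Algorithm 1 (without Rayleigh–Ritz).** Factor $X=Q_0R_0$. For $k=1,2,\dots$, factor $AQ_{k-1}=Q_kR_k$.

> **Algorithm 2 (with Rayleigh–Ritz, $A$ Hermitian).** In addition, diagonalize $Q_k^*AQ_k=U_k\operatorname{diag}(\theta_1,\dots,\theta_m)U_k^*$ with $\theta_1\ge\dots\ge\theta_m$, and put $Z_k=Q_kU_k$.

Let $A=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $|\lambda_1|>\dots>|\lambda_n|>0$ and generic $X$, Zhao [18] found the asymptotics of every entry as $k\to\infty$. For $i\ne j$, the entry $Q_k(i,j)$ has order $|\lambda_{\max\{i,j\}}/\lambda_{\min\{i,j\}}|^k$. The entry $Z_k(i,j)$ has order $|\lambda_i/\lambda_j|^k$ if $i>m$, and the much smaller order $|\lambda_{m+1}^2/(\lambda_i\lambda_j)|^k$ if $i\le m$.

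These limits describe a stage at which consecutive powers $|\lambda_i|^k$ are far apart. In applications such as the randomized SVD [10], one takes a few steps on a large matrix with closely spaced eigenvalues, and that stage is never reached. What are the entries of $Q_k$ and $Z_k$ then?

Most results for finite $k$ concern angles to the computed subspace. Classical bounds are in [13], and bounds for a Gaussian start are in [15]. Dong, Martinsson and Nakatsukasa [7] obtain two-sided bounds under assumptions on the oversampling and the spectral tail. Wang and Townsend [16] give the exact distribution of the largest principal angle.

Finer information is available in special forms. Charisopoulos, Benson and Damle [4] bound the $\ell_{2\to\infty}$ error from above. Romanov [14] computes limiting overlaps for the randomized SVD in a spiked model. None of these works determines the individual entries for a general spectrum.

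We take $X$ Gaussian, put $d_i=|\lambda_i|^k>0$, and prove three results.

- **Without Rayleigh–Ritz** (Theorem 2.2). For every $k$, the entry $|Q_k(i,j)|$ is comparable in probability to the normalized profile $d_i/(d_i^2+\kappa)$, where $\sum_l d_l^2/(d_l^2+\kappa)=j-\frac12$.

- **With Rayleigh–Ritz, at every step** (Theorem 3.1). Suppose that $n\ge3$, that $m<n$, and that the eigenvalues are real and distinct. Put $a_i=d_i^2(\lambda_i-\theta_j)$. Then
$$Z_k(i,j)\ \propto\ \frac{d_i\,v_i}{\sqrt{(a_i+\zeta_1)(a_i+\zeta_2)}},$$
where $\zeta_1,\zeta_2$ solve $\sum_l a_l/(a_l+\zeta)=m'$ and $m'=m+O(\sqrt m)$ in probability. The whole vector $v$ obeys Gaussian estimates, apart from at most two entries in the real case.

- **With Rayleigh–Ritz, once $\lambda_j$ is resolved** (Theorem 4.1). Suppose that $m<n$, that the eigenvalues are real, that $\lambda_j$ is simple, and that an explicit number $\delta$ is small. Then a deterministic profile gives matching upper and lower bounds for every entry and for the angle to the eigenvector.

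The scalar equation is of Marchenko–Pastur type [11]. It was used in [5] to approximate the expected projection onto a sketched subspace under a stable rank assumption. Gaussian eigenvector entries with a variance profile are known asymptotically for deformed Wigner matrices [1] and sample covariance matrices [6], under regularity assumptions on the spectrum. The Kac–Rice formula has been applied to eigenvectors by Fyodorov, Shcherbina and Shcherbina [8]. The main new step here is to reduce the Kac–Rice determinant to a single quadratic form, and to show that no such weight can move the law far from Gaussian. This is why no gap or regularity assumption is needed.

Sections 2, 3 and 4 prove the three results in order, and Section 5 concludes. The appendix proves the lemma on which Section 3 rests.

**Notation.** Let $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$. The standard Gaussian measure $\gamma$ has density proportional to $e^{-\beta\|x\|^2/2}$, and $X$ is always standard Gaussian. Put $D=\operatorname{diag}(d_i)$. The phases of $\lambda_i^k$ can be absorbed into $X$, so we regard $Q_k$ as a $Q$-factor of $DX$. The proofs use only $d_i>0$. They therefore also cover nonvanishing polynomial or rational filters, and the left singular vectors of the randomized SVD.

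The letters $C,c$ denote positive absolute constants. For nonnegative random variables,
$$Y\lesssim Y'\quad\text{means}\quad \mathbb P(Y>LY')\le CL^{-c}\ \text{ for all }L\ge1,$$
and $Y\asymp Y'$ means that both $Y\lesssim Y'$ and $Y'\lesssim Y$ hold. These relations can be chained, added and multiplied a bounded number of times.

We use two standard facts. For a polynomial $p$ of bounded degree in independent Gaussians or independent signs, the $L^q$ norms with fixed $1\le q<\infty$ are comparable [12]. In the Gaussian case, $\mathbb P(|p|\le\epsilon\|p\|_{L^2})\le C\epsilon^{1/\deg p}$ by the Carbery–Wright inequality [3]. Hence, in that case,
$$|p|\asymp\|p\|_{L^2}.\tag{1.1}$$

## 2 Subspace iteration without the Rayleigh–Ritz procedure

**Definition 2.1.** For positive weights $a_1,\dots,a_n$ and $r\in[n]$, put $p_i(t)=a_i/(a_i+t)$ and $N(t)=\sum_ip_i(t)$. The *threshold* $\kappa>0$ and the *width* $w$ of $(a,r)$ are defined by
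$$N(\kappa)=r-\tfrac12,\qquad w=\sum_i\frac{a_i\kappa}{(a_i+\kappa)^2}.$$

**Theorem 2.2.** Let $\lambda_1,\dots,\lambda_n\in\mathbb F\setminus\{0\}$, $j\le m\le n$ and $k\ge0$. Let $\kappa,w$ be the threshold and width of the weights $d_i^2$ with $r=j$. For all fixed $\omega_i\ge0$,
$$\sum_i\omega_i|Q_k(i,j)|^2\asymp\frac1w\sum_i\omega_i\frac{d_i^2\kappa}{(d_i^2+\kappa)^2}.$$
A single nonzero $\omega_i$ gives the size of an individual entry.

**Corollary 2.3.** If $A=V\Lambda V^*$ with $V\in\mathbb F^{n\times n}$ unitary, the same holds for $V^*Q_k$.

*Proof.* The matrix $V^*X$ is again standard Gaussian. ∎

The same change of basis applies in Sections 3 and 4.

If $|\lambda_1|>\dots>|\lambda_n|$ and $k\to\infty$, then $\kappa/d_j^2\to1$ and $w\to\frac14$, which gives the rates of [18]. For an example of the earlier phase, let $\lambda_i=e^{-i/n}$ with $n$ odd, and let $j=(n+1)/2$. Then $\kappa=d_j^2$, and for all $k\ge1$,
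$$|Q_k(i,j)|\asymp\min\{1,k/n\}^{1/2}\,e^{-k|i-j|/n}.$$

The remainder of the section proves Theorem 2.2.

### 2.1 An auxiliary model and its dual

Fix $(a,r)$ as in Definition 2.1. Since $N(\kappa)$ is a half-integer, $\sum_i\min\{p_i,1-p_i\}\ge\frac12$ at $t=\kappa$. Hence $w\ge\frac14$. Each $p_i(1-p_i)=-dp_i/d\log t$ changes by a factor of at most $e^{|y|}$ when $t$ is multiplied by $e^y$. Therefore
$$|N(\kappa e^y)-N(\kappa)|\ge w(1-e^{-|y|}).\tag{2.1}$$

Let $x_0,\dots,x_n\in\mathbb F^r$ be independent standard Gaussian vectors. Let $\mathcal V\subset\mathbb F^{n+1}$ be the range of the matrix with rows $x_i^*$. For complex weights $\alpha_i$, put $W_\alpha=\sum_{i\ge1}\alpha_ix_ix_i^*$ and $G_\alpha=W_\alpha^{-1}$. Write $W=W_a$ and $G=G_a$. Consider the following system for $(u,T)$, complexifying $\mathcal V$ if necessary:
$$u\in\mathcal V,\qquad u_0=1,\qquad(-T,\alpha_1u_1,\dots,\alpha_nu_n)\in\mathcal V^\perp.\tag{2.2}$$
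If $W_\alpha$ is invertible, every solution satisfies $u_i=Tx_i^*G_\alpha x_0$. For $\alpha=a$ the unique solution is
$$T=(x_0^*Gx_0)^{-1},\qquad u_i=Tx_i^*Gx_0,$$
and it satisfies $\sum_{i\ge1}a_i|u_i|^2=T$. In this section $(u,T)$ denotes this solution.

The subspace $\mathcal V^\perp$ is also uniformly distributed. On an extended probability space it is therefore generated in the same way by standard Gaussian vectors $x_i'\in\mathbb F^{n+1-r}$. With the weights $1/a_i$ this gives the *dual model*, a form of the duality between direct and inverse iteration [17]. We mark its quantities with primes. By (2.2) and Definition 2.1,
$$T'=1/T,\qquad u_i'=-a_iu_i/T,\qquad\kappa'=1/\kappa,\qquad w'=w.\tag{2.3}$$

### 2.2 Bounds for $T$ and $G$

For $\mathbb F=\mathbb C$ the law of $T$ is known in closed form [9]. The following argument covers both fields.

**Lemma 2.4.** We have $T\asymp\kappa$, $\ \operatorname{tr}G\asymp1/\kappa$ and $\|G\|_F\asymp1/(\kappa\sqrt w)$.

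*Proof.* Order the weights decreasingly. We first show that
$$\mathbb P\big(\sqrt w\,|\log(T/\kappa)|>x\big)\le Ce^{-cx}.\tag{2.4}$$
By (2.3), it suffices to treat the upper tail.

Given $W$, the vector $h=W^{-1/2}x_0$ has density proportional to $(\det W)^{\beta/2}e^{-\beta h^*Wh/2}$, and $\|h\|^2=1/T$. The average of this density over $W$ is radial. So the density of $\log T$ at $\log t$ is proportional to
$$t^{-\beta r/2}\,\mathbb E\big[(\det W)^{\beta/2}e^{-\beta W(1,1)/(2t)}\big].$$

The matrix $W$ is the Gram matrix of $r$ independent vectors $\operatorname{diag}(\sqrt{a_i})\,g_l$ with $g_l$ standard Gaussian. Let $W_1$ be the Gram matrix of the last $r-1$ of them, and let $\Pi$ be the projection onto their orthogonal complement. Then $\det W=\det W_1\,\|\Pi\operatorname{diag}(\sqrt{a_i})g_1\|^2$. Absorbing the exponential into the law of $g_1$ turns the last display into
$$t^{-\beta(r-1)/2}\prod_i(1+a_i/t)^{-\beta/2}\ \mathbb E\Big[(\det W_1)^{\beta/2}\,\big\|\Pi\operatorname{diag}\big(\sqrt{p_i(t)}\big)g_1\big\|^\beta\Big].$$
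The expectation is nonincreasing in $t$, by Jensen's inequality, because the variances $p_i(t)$ decrease. So the logarithm of the density has slope at most $\frac\beta2(N(t)-r+1)$ with respect to $\log t$. Consequently,
$$N(t_0)\le r-1-s,\ \ s>0\quad\Longrightarrow\quad\mathbb P(T>t_0e^y)\le e^{-sy/2}\quad(y\ge0).$$

There are three cases.

- If $w\ge4$, then (2.1) allows $t_0=\kappa e^{1/\sqrt w}$ and $s=\sqrt w/2$.
- If $w<4$ and $a_r\ge6\kappa$, then $1-p_i(6\kappa)\ge3(1-p_i(\kappa))$ for $i\le r$. Also $\sum_{i\le r}(1-p_i(\kappa))\ge\frac12$. So we may take $t_0=6\kappa$ and $s=\frac12$.
- If $w<4$ and $a_r<6\kappa$, we use $T=\min_yy^*Wy/|x_0^*y|^2$. A unit vector $y\perp x_1,\dots,x_{r-1}$ gives $T\lesssim\sum_{i\ge r}a_i\le49\kappa w$.

This proves (2.4). It follows that $T\asymp\kappa$ and $|1/T-1/\kappa|\lesssim1/(\kappa\sqrt w)$. Applying (1.1) conditionally on $G$ gives
$$\operatorname{tr}G\asymp x_0^*Gx_0\asymp1/\kappa,\qquad\|G\|_F\lesssim|x_0^*Gx_0-1/\kappa|\lesssim1/(\kappa\sqrt w).$$

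It remains to bound $\|G\|_F$ from below. Definition 2.1 gives
$$r\le\#\{i:a_i\ge\kappa\}+4w,\qquad\sum_{a_i\ge\kappa}\kappa/a_i\le4w.$$
Let $L\ge1$ and $\ell=\lceil16Lw\rceil$. Let $S$ be the sum of all but the $\ell$ largest eigenvalues of $G$. Comparing $W$ with $\sum_{i\le r-\ell}a_ix_ix_i^*$ gives $S\le\sum_{i\le r-\ell}(a_i\,\mathrm{dist}_i^2)^{-1}$, where $\mathrm{dist}_i$ is the distance from $x_i$ to the span of the other vectors in that sum. Since $\beta\,\mathrm{dist}_i^2\sim\chi^2_{\beta(\ell+1)}$,
$$\mathbb ES\le\frac{4w}{\kappa(\ell-1)}\le\frac1{3L\kappa}.$$
With probability at least $1-CL^{-c}$ we thus have $S\le L^{-1/2}/\kappa$ and $\operatorname{tr}G\ge2L^{-1/2}/\kappa$. Since $\operatorname{tr}G\le\sqrt\ell\,\|G\|_F+S$, these imply $\|G\|_F\ge c/(L\kappa\sqrt w)$. ∎

### 2.3 Removing one row

Put $P_i=a_ix_i^*Gx_i\in[0,1]$.

**Lemma 2.5.**

1. Fix nonzero complex weights $\alpha$ and an index $i$ with $|\alpha_i|\le2a_i$. There is a random variable $Y_i$ with $\mathbb EY_i^2=1$ such that $|x_i^*G_\alpha x_0|\le C\|G\|_FY_i$ on the event $\|W^{1/2}G_\alpha W^{1/2}\|\le11$.
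2. For every fixed $I\subset[n]$, $\ \sum_{i\in I}P_i\lesssim\sum_{i\in I}a_i/\kappa$.
3. For every $i\in[n]$, $\ \kappa/(\sqrt w\,(a_i+\kappa))\lesssim|u_i|$.

*Proof.* The adjugate $J=\operatorname{adj}(W_\alpha-\alpha_ix_ix_i^*)$ is almost surely nonzero, and it is independent of $(x_0,x_i)$. By the Sherman–Morrison formula,
$$H:=J/\det W_\alpha=(1-\alpha_ix_i^*G_\alpha x_i)G_\alpha+\alpha_iG_\alpha x_ix_i^*G_\alpha,\qquad x_i^*H=x_i^*G_\alpha.$$
Thus $|x_i^*G_\alpha x_0|=\|H\|_FY_i$ with $Y_i=|x_i^*Jx_0|/\|J\|_F$. Here $\mathbb EY_i^2=1$, and $Y_i\asymp1$ by (1.1).

On the event in part 1, $H=G^{1/2}MG^{1/2}$ with $\|M\|\le C$, because $a_i\|G^{1/2}x_i\|^2\le1$. Hölder's inequality for Schatten norms gives $\|H\|_F\le C\|G\|_F$. This proves part 1.

Now let $\alpha=a$, so that $H=(1-P_i)G+a_iGx_ix_i^*G$. Then $\operatorname{tr}H\le\operatorname{tr}G$. Also $P_i=a_i\widetilde Y_i\operatorname{tr}H$, where $\widetilde Y_i=x_i^*Jx_i/\operatorname{tr}J$ has mean one. Part 2 follows from Markov's inequality and Lemma 2.4.

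Finally,
$$1=(1-P_i)+P_i\le\operatorname{tr}H\,\big(1/\operatorname{tr}G+a_i\widetilde Y_i\big),$$
so $1/(a_i+\kappa)\lesssim\operatorname{tr}H$. Both terms of $H$ are positive semidefinite, and the second has rank one. Hence
$$\|H\|_F\ge\frac{\|G\|_F}{2\operatorname{tr}G}\operatorname{tr}H.$$
Part 3 follows from $|u_i|=T\|H\|_FY_i$ and Lemma 2.4. ∎

### 2.4 Completing the proof of Theorem 2.2

Lemmas 2.4 and 2.5(1) give $\sum_i\omega_i|u_i|^2\lesssim\sum_i\omega_i/w$. In the dual model they give $\sum_i\omega_i|a_iu_i/\kappa|^2\lesssim\sum_i\omega_i/w$. We use the first bound for the indices with $a_i\le\kappa$ and the second for the others. This yields the upper bound in
$$\sum_{i\ge1}\omega_i|u_i|^2\asymp\frac1w\sum_{i\ge1}\omega_i\frac{\kappa^2}{(a_i+\kappa)^2}.\tag{2.5}$$

The lower bound follows from Lemma 2.5(3). Indeed, suppose that nonnegative variables $S_i$ satisfy $\mathbb P(S_i<s_i)\le\epsilon$ for all $i$. Markov's inequality for $\sum_is_i\mathbf 1\{S_i<s_i\}$ then gives $\mathbb P(\sum S_i<\frac12\sum s_i)\le2\epsilon$.

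Now take $a_i=d_i^2$ and $r=j$, and let $x_1^*,\dots,x_n^*$ be the rows of $X(:,1{:}j)$. The vector $DX(:,1{:}j)Ge_j$ is orthogonal to the first $j-1$ columns of $DX$, so it is proportional to $Q_k(:,j)$. By rotation invariance we may replace $e_j$ by $x_0/\|x_0\|$. Thus $(|Q_k(i,j)|^2)_i$ has the same law as $(a_i|u_i|^2/T)_i$. The theorem follows from (2.5) and $T\asymp\kappa$. ∎

## 3 Subspace iteration with the Rayleigh–Ritz procedure I

This section describes each Ritz vector whether or not it has begun to converge.

**Theorem 3.1.** Let $n\ge3$, $j\le m<n$ and $k\ge0$, and let $\lambda_1>\dots>\lambda_n$ be real and nonzero. Put $a_i=d_i^2(\lambda_i-\theta_j)$. On an extension of the probability space, and for a suitable choice of the unimodular factor in $Z_k(:,j)$,
$$Z_k(i,j)=\nu\,\frac{d_i\,v_i}{\sqrt{(a_i+\zeta_1)(a_i+\zeta_2)}},\qquad i\in[n].$$
Here $\nu>0$ is a normalizing factor, the products under the square root are positive, and the following hold.

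**(a)** The random numbers $\zeta_1,\zeta_2\in\mathbb C$ are two roots, counted with multiplicity, of
$$\sum_i\frac{a_i}{a_i+\zeta}=m',\tag{3.1}$$
where $m'>0$ is random and $|m'-m|\lesssim\sqrt m$.

**(b)** There are a random vector $\xi\in\mathbb F^n$ and a random set $\mathcal I\subset[n]$ such that
$$v_i=(1+\varepsilon_i)\xi_i\ \ (i\notin\mathcal I),\qquad\sum_{i\notin\mathcal I}|\varepsilon_i|^2\le\tfrac14,\qquad\mathbb E\exp\Big(\tfrac14\sum_{i\in\mathcal I}|v_i|^2\Big)\le C.$$
The set $\mathcal I$ is empty if $\mathbb F=\mathbb C$, and has at most two elements if $\mathbb F=\mathbb R$.

**(c)** If $\mathcal E\subset\mathbb F^n$ is a Borel set with $\gamma(\mathcal E)\le\epsilon$, then $\mathbb P(\xi\in\mathcal E)\le C\epsilon^{1/10}$. The set $\mathcal E$ may depend measurably on $(\theta_j,\zeta_1,\zeta_2)$.

Equation (3.1) has a root between any two neighboring poles of the same sign, and this accounts for all but two of its roots. The numbers $\zeta_1,\zeta_2$ are either complex conjugates, or real with no pole between them. So $\theta_j$ and $m'$ determine the pair uniquely in the first case, and up to three choices in the second.

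**Corollary 3.2.** In Theorem 3.1 let $\mathbb F=\mathbb C$. Define $\sigma_i^2\propto d_i^2/((a_i+\zeta_1)(a_i+\zeta_2))$ with $\sum_i\sigma_i^2=1$. For all $\omega_i\ge0$, which may depend on $\theta_j$,
$$\sum_i\omega_i|Z_k(i,j)|^2\asymp\sum_i\omega_i\sigma_i^2,\qquad\max_i\frac{|Z_k(i,j)|^2}{\sigma_i^2}\lesssim\log n.$$

*Proof.* We have $|Z_k(i,j)|^2=\sigma_i^2|v_i|^2/\sum_l\sigma_l^2|v_l|^2$. Both claims hold when $v$ is standard Gaussian, and parts (b) and (c) transfer them. ∎

The proof of Theorem 3.1 reduces it to the following lemma. We write $\delta_0(f(v))\,dv$ for the surface measure on $\{f=0\}$ divided by the normal Jacobian of $f$.

**Lemma 3.3.** Let $n\ge3$, and let $b_1,\dots,b_n$ be nonzero reals with $\sum b_i=0$ and $\sum b_i^2=1$, numbered by decreasing modulus. Let $\eta_i>0$, and let $K\in\mathbb F^{n\times n}$ be Hermitian. Suppose that the law of $v$ is proportional to
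$$\Big(\sum_i\eta_i|v_i|^2\Big)\,|v^*Kv|^\beta\ \delta_0\Big(\sum_ib_i|v_i|^2\Big)\,\gamma(dv).$$
Put $\mathcal I=\{1,2\}$ if $\mathbb F=\mathbb R$, $b_1b_2<0$ and $|b_2|\ge\frac14$. Otherwise put $\mathcal I=\emptyset$. Then there is a random vector $\xi$ satisfying Theorem 3.1(b), with $\mathbb P(\xi\in\mathcal E)\le C\gamma(\mathcal E)^{1/10}$ for all Borel sets $\mathcal E$. Moreover, for all reals $c_0,\dots,c_n$,
$$\Big|c_0+\sum_{i\notin\mathcal I}c_i\Big|\lesssim\Big|c_0+\sum_{i\notin\mathcal I}c_i|v_i|^2\Big|.\tag{3.2}$$

The lemma is proved in Appendix A.

### 3.1 The density of a Ritz vector

In this section, "const" denotes positive numbers that depend only on $n,m,\beta$. We write $n_+$ for the number of positive eigenvalues of a Hermitian matrix. Put
$$a(\theta)=D^2(\Lambda-\theta I),\qquad\theta(u)=u^*D^2\Lambda u/\|Du\|^2.$$

The Ritz values are the roots of $\det X^*a(\theta)X$. Taking suitable columns of the identity for $X$ shows that neither the discriminant of this polynomial nor its value at $\lambda_i$ vanishes identically in $X$. So almost surely the Ritz values are simple and differ from all the $\lambda_i$.

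Write $Z_k(:,j)=Du^{(j)}/\|Du^{(j)}\|$ with $u^{(j)}=Xy_j$, where $y_j$ is a unit vector with a uniformly random unimodular factor. The $y_j$ are the critical points of $f(y)=\theta(Xy)$ on projective space, and they are nondegenerate.

We use the Kac–Rice formula in the form obtained by applying the coarea formula to the two projections of $\{(X,y):\nabla f(y)=0\}$; see [2, §13.2]. For measurable $\psi\ge0$, supported where $X\mapsto\nabla f(y)$ is a submersion, it states that
$$\mathbb E\sum_{\nabla f(y)=0}\psi(X,y)=\int\mathbb E\big[\psi(X,y)\,|\det\nabla^2f(y)|\,\delta_0(\nabla f(y))\big]\,dy.$$
Let $\psi$ depend only on $Xy$, up to a unimodular factor, and on the number of Ritz values above $f(y)$. By rotation invariance the integrand is then independent of $y$, so we evaluate it at $e_1$. Write $X=[u,Y]$ and $a=a(\theta(u))$. For $h\in\mathbb F^{m-1}$,
$$f(1,h)-\theta(u)=\frac{2\operatorname{Re}(h^*Y^*au)+h^*Y^*aYh}{\|D(u+Yh)\|^2}.$$

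The gradient is $2Y^*au/\|Du\|^2$. It is a submersion in $Y$ when $au\ne0$, which almost surely holds at every critical point. Given $u$, its density at zero is $\mathrm{const}\cdot(\|Du\|^2/\|au\|)^{\beta(m-1)}$.

At a critical point the Hessian is $2Y^*aY/\|Du\|^2$. Also $X^*aX=0\oplus Y^*aY$ there, so exactly $n_+(Y^*aY)$ Ritz values exceed $\theta(u)$. The powers of $\|Du\|$ cancel, and the density of $u^{(j)}$ with respect to $\gamma$ is
$$\mathrm{const}\cdot\|au\|^{-\beta(m-1)}\ \mathbb E\big[|\det Y^*aY|^\beta\,\mathbf 1\{n_+(Y^*aY)=j-1\}\big].\tag{3.3}$$
Here the columns of $Y$ are independent standard Gaussian vectors in $(au)^\perp$.

### 3.2 Reduction to a quadratic form

Let $\widetilde X$ be a new $n\times m$ standard Gaussian matrix. Put $\widetilde W=\widetilde X^*a\widetilde X$ and $g=\widetilde X^*au$. Choose an $m\times(m-1)$ isometry $O$ onto $g^\perp$ as a measurable function of $g$.

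The projections of the columns of $\widetilde X$ onto $(au)^\perp$ are independent of $g$. Hence $Y=\widetilde XO$ has the law required in (3.3) and is independent of $g$. Furthermore,
$$\|g\|^2\det Y^*aY=g^*\operatorname{adj}(\widetilde W)g=u^*Ku,\qquad K:=a\widetilde X\operatorname{adj}(\widetilde W)\widetilde X^*a.$$
Since $\mathbb E\|g\|^{2\beta}=\mathrm{const}\cdot\|au\|^{2\beta}$, the density (3.3) equals
$$\mathrm{const}\cdot\|au\|^{-\beta(m+1)}\ \mathbb E\big[|u^*Ku|^\beta\,\mathbf 1_{\mathcal A_j}\big],\qquad\mathcal A_j=\{n_+(O^*\widetilde WO)=j-1\}.$$
The matrices $K$ and $\widetilde W$ depend on $u$ only through $\theta(u)$.

### 3.3 Removing the index of the Ritz value

Write $\|au\|^{-\beta(m+1)}$ as a Gamma integral, and insert $1=\int\|Du\|^2\delta_0(u^*a(\theta)u)\,d\theta$. This produces the measure
$$\mathsf M=\mathrm{const}\cdot d\theta\ \mathbb P(d\widetilde X)\ t^{\beta(m+1)/2-1}dt\ \|Du\|^2\,|u^*Ku|^\beta\,e^{-\beta t\|au\|^2/2}\,\delta_0(u^*au)\,\gamma(du),$$
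where $a=a(\theta)$, $\lambda_n<\theta<\lambda_1$ and $t>0$.

For each $j\in[m]$, the restriction of $\mathsf M$ to $\mathcal A_j$ is a probability measure under which $(\theta,u)$ has the law of $(\theta_j,u^{(j)})$. We use it to extend the probability space, and denote it by $\mathbb P$. Under this measure,
$$\beta t\|au\|^2\sim\chi^2_{\beta(m+1)}.\tag{3.4}$$

Put $\pi=(\theta,\widetilde X,t)$. The event $\mathcal B_j=\{n_+(\widetilde W)\in\{j-1,j\}\}$ depends only on $\pi$. Cauchy interlacing gives
$$\mathcal A_j\subset\mathcal B_j\subset\mathcal A_{j-1}\cup\mathcal A_j\cup\mathcal A_{j+1},$$
so $\mathsf M(\mathcal B_j)\le3$. For every $\phi\ge0$ we conclude that
$$\mathbb E\phi\le3\operatorname*{ess\,sup}_\pi\ \mathbb E_{\mathsf M}[\phi\mid\pi].\tag{3.5}$$
It is therefore enough to prove estimates under $\mathsf M(\,\cdot\mid\pi)$, uniformly in $\pi$.

### 3.4 The profile

Fix $\pi$. The numbers $a_i$ are nonzero and take both signs. So $\sum_i\log(1+\tau a_i+ta_i^2)$ is a strictly concave function of $\tau$ on a bounded interval, and it tends to $-\infty$ at both ends. At its maximum,
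$$q_i:=1+\tau a_i+ta_i^2>0,\qquad\sum_ia_i/q_i=0.$$
Factor $1+\tau x+tx^2=t(x+\zeta_1)(x+\zeta_2)$. Put $c_i=ta_i^2/q_i$ and $m'=\sum_ic_i$. Then
$$\sum_i\frac{a_i}{a_i+\zeta_1}=\sum_i\frac{ta_i(a_i+\zeta_2)}{q_i}=m',$$
and the same holds for $\zeta_2$. If $\zeta_1=\zeta_2$, the identity $\sum a_i/q_i=0$ says that the root is multiple.

Put $v_i=\sqrt{q_i}\,u_i$. This gives the representation of $Z_k(i,j)$ in the theorem. On the cone $u^*au=0$ we have $\|u\|^2+t\|au\|^2=\|v\|^2$. Hence the law of $v$ under $\mathsf M(\,\cdot\mid\pi)$ has the form in Lemma 3.3, with $b_i$ proportional to $a_i/q_i$. The lemma and (3.5) prove (b) and (c).

### 3.5 Completion of the proof

It remains to bound $m'-m$. We first check that $c_i\le8$ for $i\in\mathcal I$. Suppose that $c_i>2$, and let $l$ be the other element of $\mathcal I$. Then $\tau a_i<-ta_i^2/2$, so $\tau a_l>0$ and $q_l>|\tau a_l|$. Since $|b_i|\le4|b_l|$,
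$$\frac{|a_i|}{q_i}\le\frac{4|a_l|}{q_l}<\frac4{|\tau|}<\frac8{t|a_i|}.$$
This says that $c_i<8$.

Now $\sum_ic_i|v_i|^2=t\|au\|^2$. Apply (3.2) with $c_0=-m$, and use the exponential moment in (b) for the indices in $\mathcal I$. This gives
$$|m'-m|\lesssim1+\big|\,t\|au\|^2-m\big|.$$
By (3.5) this relation also holds under $\mathbb P$. By (3.4) its right side is $\lesssim\sqrt m$. ∎

## 4 Subspace iteration with the Rayleigh–Ritz procedure II

The parameters in Theorem 3.1 are random. We now give a deterministic profile under an explicit condition on the spectrum.

**Theorem 4.1.** Let $\lambda_1\ge\dots\ge\lambda_n$ be real and nonzero, and let $j\le m<n$ and $k\ge0$. Suppose that $\Gamma=\min_{i\ne j}|\lambda_i-\lambda_j|>0$. Put $a_i=d_i^2|\lambda_i-\lambda_j|$, and let $\kappa,w$ be the threshold and width of $(a_i)_{i>j}$ with $r=m-j+1$. Define
$$\delta=\frac{\kappa}{d_j^2\,\Gamma}+\sum_{i<j}\frac\kappa{a_i}.$$
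Fix $\omega_i\ge0$ and $L\ge1$. With probability at least $1-C(L^{-c}+\delta^c)$, the two sums
$$\sum_{i\ne j}\omega_i\left|\frac{Z_k(i,j)}{Z_k(j,j)}\right|^2\qquad\text{and}\qquad\frac1w\sum_{i\ne j}\omega_i\,\frac{d_i^2}{d_j^2}\,\frac{\kappa^2}{(a_i+\kappa)^2}$$
agree within a factor $L$, and so do $\lambda_j-\theta_j$ and $\kappa/d_j^2$.

With all $\omega_i=1$, the first sum is $\tan^2\angle(Z_k(:,j),e_j)$.

For comparison with [18], let $\lambda_1>\dots>\lambda_n>0$ and $k\to\infty$. Then $\kappa/a_{m+1}\to1$, $w\to\frac14$ and $\delta\to0$. The size of the entry becomes $(\lambda_i/\lambda_j)^k$ for $i>m$, and
$$\left|\frac{\lambda_j-\lambda_{m+1}}{\lambda_i-\lambda_j}\right|\left(\frac{\lambda_{m+1}^2}{\lambda_i\lambda_j}\right)^k\qquad\text{for }i\le m,\ i\ne j.$$
These are the rates and the spectral prefactor found there.

The proof connects the indefinite Ritz problem to the positive model of Section 2 through a holomorphic family of weights.

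### 4.1 Notation

We may assume that $\epsilon:=\sqrt\delta\le\frac14$. We use the model of Section 2.1 with $r=m$ and index set $[n]\setminus\{j\}$. The vectors $x_i^*$ are the rows of $X$, and row $j$ plays the role of $x_0^*$.

As reference weights we take $\bar a_i=a_i$ for $i>j$ and $\bar a_i=\epsilon a_i$ for $i<j$. Then $\sum_{i<j}\kappa/\bar a_i\le\epsilon\le w$. By (2.1), the thresholds of $(\bar a,m)$ and of $((a_i)_{i\ne j},m)$ both lie in $[\kappa/2,\kappa]$. Their widths therefore lie in $[w/2,3w]$. Below, $W,G,W',G',P_i'$ and $\bar T$ refer to the weights $\bar a$.

For complex $s,z$ with $|s|,|z|\le1$, put $\theta=\lambda_j+\Gamma s/3$ and
$$\Delta_i=\frac{\lambda_j-\lambda_i}{\theta-\lambda_i}\quad(i>j),\qquad\Delta_i=z\,\frac{\lambda_j-\lambda_i}{\theta-\lambda_i}\quad(i<j),\qquad\alpha_i=\bar a_i/\Delta_i.$$
Then $|\Delta_i|\le\frac32$ for all $i$, and $|\Delta_i-1|\le\frac12$ for $i>j$. At $(s,z)=(0,\epsilon)$ we have $\alpha=a$. At $z=-\epsilon$ we have $\alpha_i=d_i^2(\theta-\lambda_i)$, which are the weights of the Ritz problem.

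### 4.2 Uniform invertibility

Let $U$ be the isometry with rows $\bar a_i^{1/2}x_i^*G^{1/2}$, and let $U'$ be its counterpart in the dual model. Lemma 2.5(2) gives $\sum_{i<j}P_i'\lesssim\epsilon$. From now on we work on the event that this sum is at most $\frac1{10}$, which has probability at least $1-C\delta^c$. With $\Delta=\operatorname{diag}(\Delta_i)$,
$$\|U'^*\Delta U'-I\|\le\tfrac12+\tfrac52\cdot\tfrac1{10}=\tfrac34.\tag{4.1}$$

Thus the dual matrix $W'_{1/\alpha}=W'^{1/2}(U'^*\Delta U')W'^{1/2}$ is invertible on the closed bidisc. The formulas
$$T=x_0'^*G'_{1/\alpha}x_0',\qquad u_i=-(\Delta_i/\bar a_i)\,x_i'^*G'_{1/\alpha}x_0'$$
define holomorphic functions, which solve (2.2) for $z\ne0$. By (4.1), $|T|\le4\bar T$ everywhere, and $T\ge\frac47\bar T$ for real $s,z$.

Complete $U$ to a unitary matrix $[U,U_\perp]$. If $h\perp\operatorname{ran}U$, then $(0,(\bar a_i^{1/2}h_i)_i)\in\mathcal V^\perp$, so $h\in\operatorname{ran}U'$. Hence (4.1) also holds with $U_\perp$ in place of $U'$. For $z\ne0$, the Schur complement formula gives
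$$W^{1/2}G_\alpha W^{1/2}=(U^*\Delta^{-1}U)^{-1}=U^*\Delta U-U^*\Delta U_\perp(U_\perp^*\Delta U_\perp)^{-1}U_\perp^*\Delta U.\tag{4.2}$$
The norm of this matrix is at most $\frac32+9\le11$.

### 4.3 Locating the Ritz pair

Except with probability $C\delta^c$, we have $4\bar T<\kappa/(6\delta)\le d_j^2\Gamma/6$. The intermediate value theorem then gives $s_*\in(-\frac12,0)$ at which
$$d_j^2(\lambda_j-\theta)=T(s_*,-\epsilon)\in\big[\tfrac47\bar T,\,4\bar T\big].\tag{4.3}$$
In particular $|s_*|\lesssim\delta$.

At $(s_*,-\epsilon)$, the system (2.2) says that $u\in\operatorname{ran}X$, that $u_j=1$, and that $X^*D^2(\theta I-\Lambda)u=0$. So $(\theta,Du)$ is a Ritz pair.

At this point $\Delta$ has $j-1$ negative eigenvalues, and $U_\perp^*\Delta U_\perp$ is positive definite. By (4.2) and the additivity of inertia, $W_\alpha$ has $j-1$ negative eigenvalues. Therefore $X^*D^2(\theta I-\Lambda)X=W_\alpha-Tx_jx_j^*$ has at least that many, so at least $j-1$ Ritz values exceed $\theta$.

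On the other hand, $\theta>\lambda_{j+1}$, so by interlacing at most $j$ Ritz values are $\ge\theta$. Hence $\theta=\theta_j$ and $Z_k(i,j)/Z_k(j,j)=d_iu_i/d_j$. The claim about $\lambda_j-\theta_j$ follows from (4.3) and $\bar T\asymp\kappa$.

### 4.4 Completion of the proof

Define a holomorphic vector function and a seminorm by
$$\Phi_i(s,z)=\begin{cases}\sqrt w\,u_i,&a_i\le\kappa,\\ \sqrt w\,\alpha_iu_i/\kappa,&a_i>\kappa,\end{cases}\qquad\|\Phi\|_\mu^2=\sum_{i\ne j}\mu_i|\Phi_i|^2,$$
where $\mu_i\propto\omega_id_i^2/(a_i+\kappa)^2$ and $\sum\mu_i=1$. When $|z|=\epsilon$, we have $\frac23a_i\le|\alpha_i|\le\frac43a_i$. So the ratio of the two sums in the theorem equals $\|\Phi(s_*,-\epsilon)\|_\mu^2$ up to absolute factors. Also, (2.5) gives $\|\Phi(0,\epsilon)\|_\mu\asymp1$.

Fix a point of the torus $|s|=|z|=1$. If $a_i\le\kappa$, then $i>j$ and $|\alpha_i|\le2\bar a_i$, so Lemma 2.5(1) applies by (4.2). If $a_i>\kappa$, it applies to the dual model by (4.1), since $|1/\alpha_i|\le2/\bar a_i$. In both cases,
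$$|\Phi_i(s,z)|\le C\sqrt w\,\big(\bar T\|G\|_F+\|G'\|_F/\kappa\big)\,Y_i(s,z),\qquad\mathbb EY_i(s,z)^2=1.$$
The prefactor does not depend on $i,s,z$, and it is $\lesssim1$ by Lemma 2.4. By Fubini's theorem and Markov's inequality, the mean of $\|\Phi\|_\mu^2$ over the torus is $\lesssim1$.

Cauchy's formula now bounds the derivatives of $\Phi$ on $|s|,|z|\le\frac12$, and gives
$$\|\Phi(s_*,-\epsilon)-\Phi(0,\epsilon)\|_\mu\lesssim|s_*|+\epsilon\lesssim\sqrt\delta.$$
Except with probability $C\delta^c$, this difference is at most $\frac12\|\Phi(0,\epsilon)\|_\mu$. The theorem follows. ∎

## 5 Conclusion

For a nonsingular matrix and a Gaussian start, the entries produced by subspace iteration are governed by the function $\sum_ia_i/(a_i+\zeta)$. The weights are $a_i=|\lambda_i|^{2k}$ for the orthonormal basis in the normal case. They are $a_i=|\lambda_i|^{2k}(\lambda_i-\theta_j)$ for a Ritz vector in the Hermitian case. The geometric rates of [18] appear in the limit of widely separated weights.

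Two questions are not settled here. When $\delta$ is not small, Theorem 3.1 gives the Ritz vector in terms of $\theta_j$ and $m'$, but it does not locate $\theta_j$ in advance. We also do not know whether the two exceptional entries in the real case are necessary.

## Appendix A Proof of Lemma 3.3

Put $B(v)=\sum b_i|v_i|^2$, $R(v)=\sum b_i^2|v_i|^2$ and $F(v)=(\sum\eta_i|v_i|^2)|v^*Kv|^\beta$. Norms $\|\cdot\|_p$ are taken in $L^p(\gamma)$. Sections A.1–A.4 treat the case $\mathcal I=\emptyset$.

### A.1 Leaving the cone

Let $s$ be uniform on $[-\frac12,\frac12]$ and independent of $v$. Put $\xi_i=v_i/\sqrt{1+sb_i}$. Then $v_i=(1+\varepsilon_i)\xi_i$ with $|\varepsilon_i|\le|sb_i|$, so $\sum\varepsilon_i^2\le\frac14$.

Write $B=B(\xi)$ and $R=R(\xi)$. Since $0=B(v)=B+sR$, we recover $s=-B/R$ from $\xi$. So $(v,s)\mapsto\xi$ is a bijection onto $\Omega=\{|B|\le R/2\}$, apart from the origin.

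Start from $\mathbf 1_\Omega=\int_{-1/2}^{1/2}R\,\delta_0(B+sR)\,ds$, and change variables from $\xi$ to $v$ at fixed $s$. Using $\|\xi\|^2=\|v\|^2+s^2R$, we find that the density of $\xi$ with respect to $\gamma$ is
$$\frac{\rho F(v)}{\|\rho F(v)\|_1},\qquad\rho=\mathbf 1_\Omega\,R^{-1}e^{\beta s^2R/2}\prod_i(1+sb_i)^{\beta/2}.\tag{A.1}$$
The product lies in $[e^{-1/4},1]$, because $\sum b_i=0$ and $\sum b_i^2=1$.

### A.2 Bounds for $\Omega$ and $\rho$

*We claim that $\gamma(\Omega)\ge c$.* Write $B=\sum b_i(|\xi_i|^2-1)$ and $R-1=\sum b_i^2(|\xi_i|^2-1)$. Fix a small absolute $\epsilon>0$. At most $\epsilon^{-2}$ indices have $|b_i|\ge\epsilon$. With probability at least $c(\epsilon)>0$, all of them satisfy $||\xi_i|^2-1|\le\epsilon^2$, and then they contribute at most $\epsilon$ in modulus to each sum.

The remaining terms are independent of these. Their contribution to $R-1$ has variance at most $2\epsilon^2$. Their contribution to $B$ has variance at most $2$, and the third absolute moments of its terms sum to at most $C\epsilon$. By Lindeberg's replacement argument with a fixed smooth test function, it lies in $[-\frac18,\frac18]$ with probability at least $c-C\epsilon$. For small $\epsilon$ we obtain $|B|\le\frac14$ and $R\ge\frac12$ with probability bounded below, which proves the claim.

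*We next claim that $\gamma(\Omega\cap\{R\le x\})\le Cx^{5/4}$.* We may assume that $x$ is small. Put $\epsilon=x^{1/12}$.

Suppose first that $\sum_{i\ge3}b_i^2\ge6\epsilon^2$. Then there are three disjoint sets of indices, each with $\sum b_i^2\ge\epsilon^2$: take singletons if $|b_3|\ge\epsilon$, and fill the sets greedily otherwise. The Carbery–Wright inequality on each set gives $\gamma(R\le x)\le C(x/\epsilon^2)^{3/2}=Cx^{5/4}$.

Suppose instead that $\sum_{i\ge3}b_i^2<6\epsilon^2$, so that $|b_1|\ge\frac12$. If $b_1b_2<0$ and $|b_2|\ge\frac14$, then $\mathbb F=\mathbb C$, and $\gamma(R\le x)\le Cx^2$.

Otherwise $|b_1+b_2|\ge\frac14$. On $\Omega\cap\{R\le x\}$ we have $|B|\le x$ and $|b_i||\xi_i|^2\le\sqrt x\,|\xi_i|$. Therefore
$$\sqrt x\,(|\xi_1|+|\xi_2|)+\Big|\sum_{i\ge3}b_i(|\xi_i|^2-1)\Big|\ge\tfrac18$$
on this set. The left side has $L^{15}$ norm at most $C\epsilon$, so the set has measure at most $C\epsilon^{15}=Cx^{5/4}$. This proves the second claim.

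Since also $\int e^{9\beta R/64}d\gamma=\prod_i(1-\frac9{32}b_i^2)^{-\beta/2}\le C$, we obtain
$$\|\rho\|_{9/8}\le C.\tag{A.2}$$

### A.3 Bounds for $F$

Subtracting a multiple of $\operatorname{diag}(b_i)$ from $K$ does not change $F$ on the cone. So we may assume that
$$\sum_iK_{ii}b_i=0,\qquad|\operatorname{tr}K|+\|K\|_F=1,\qquad\sum_i\eta_i=1.$$
The diagonal part of $v^*Kv$ is
$$\ell=\sum_iK_{ii}|\xi_i|^2+s\sum_iK_{ii}b_i|\xi_i|^2.$$
Both sums have bounded mean and variance under $\gamma$. Hence $\|\ell\,\mathbf 1_\Omega\|_p\le C$ for each fixed $p$.

Multiply the $\xi_i$ by independent random signs. This leaves $\gamma,\Omega,s,\rho$ and $\ell$ unchanged. For each fixed $p\ge1$, the $L^p$ norm of $v^*Kv$ over the signs is comparable to $(\ell^2+S(v))^{1/2}$, where
$$S(v)=4\sum_{i<l}\big(\operatorname{Re}\bar v_iK_{il}v_l\big)^2.$$
On $\Omega$, $S(v)$ is within a factor $4$ of $S(\xi)$. The latter is a nonnegative polynomial whose Gaussian mean is comparable to $\sum_{i\ne l}|K_{il}|^2$. Also, $\sum\eta_i|v_i|^2$ is within a factor $2$ of $\sum\eta_i|\xi_i|^2$. It follows that
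$$\|F(v)\mathbf 1_\Omega\|_{90}\le C.\tag{A.3}$$

For the lower bound, we use the identity
$$R\,\ell=\sum_{i\ne l}K_{ii}\,b_l(b_l-b_i)\,|\xi_i|^2|\xi_l|^2.\tag{A.4}$$
The right side is multilinear in the independent centered variables $|\xi_i|^2-1$. Its constant term is $\operatorname{tr}K$, and its $i$th linear coefficient is $K_{ii}+b_i^2\operatorname{tr}K$. By orthogonality,
$$\|R\ell\|_2^2\ge(\operatorname{tr}K)^2+\sum_i\big(K_{ii}+b_i^2\operatorname{tr}K\big)^2\ge c\Big((\operatorname{tr}K)^2+\sum_iK_{ii}^2\Big).$$
So the nonnegative polynomial $(R\ell)^2+S(\xi)$, of degree at most $8$, has mean at least $c$.

Recall that $\gamma(\Omega)\ge c$. By (1.1), there is a sign-invariant subset of $\Omega$ of measure at least $\gamma(\Omega)/2$ on which
$$(R\ell)^2+S(\xi)\ge c,\qquad R\le C,\qquad\sum\eta_i|\xi_i|^2\ge c.$$
Averaging over the signs on this set gives
$$\|\rho F(v)\|_1\ge c.\tag{A.5}$$

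### A.4 Conclusion when $\mathcal I=\emptyset$

By (A.2), (A.3), (A.5) and Hölder's inequality, the density (A.1) has $L^{10/9}$ norm at most $C$. Hence $\mathbb P(\xi\in\mathcal E)\le C\gamma(\mathcal E)^{1/10}$.

As in (A.4), $R\cdot(c_0+\sum_ic_i|v_i|^2)$ is a polynomial of degree at most $4$ in $\xi$. Its Gaussian mean is $c_0+\sum_ic_i$, because $\sum b_l=0$ and $\sum b_l^2=1$. The bound just proved transfers (1.1) and $R\lesssim1$ from $\gamma$ to the law of $\xi$. This gives (3.2).

### A.5 The case $\mathcal I=\{1,2\}$

Here $\mathbb F=\mathbb R$, and we may assume that $b_1>0>b_2$. Put
$$x=\sqrt{b_1}\,v_1+\sqrt{|b_2|}\,v_2,\qquad y=\sqrt{b_1}\,v_1-\sqrt{|b_2|}\,v_2,\qquad\hat v=(v_3,\dots,v_n),\qquad\hat B=\sum_{i\ge3}b_iv_i^2.$$
Then $x^2+y^2$ is within a factor $2$ of $v_1^2+v_2^2$. For fixed $\hat v$, the cone is the hyperbola $xy=-\hat B$. The measure $\delta_0(B(v))\,dv_1dv_2$ is a constant multiple of $dx/|x|=dy/|y|$.

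The function $F$ is the modulus of a polynomial of degree $4$. On the hyperbola it can therefore be written as
$$F=\Big|f_0+\sum_{l=1}^4\big(f_lx^l+f_{-l}y^l\big)\Big|,$$
where the $f_l$ are polynomials of degree at most $4$ in $\hat v$. Define
$$h(\hat v)=\int Fe^{-(v_1^2+v_2^2)/2}\frac{dx}{|x|},\qquad\Psi=|f_0|\log\big(e+1/|\hat B|\big)+\sum_{l\ne0}|f_l|.$$
The density of $\hat v$ with respect to $\gamma$ is $h/\|h\|_1$. Integrating term by term gives
$$h\le\int Fe^{-(v_1^2+v_2^2)/4}\frac{dx}{|x|}\le C\Psi.\tag{A.6}$$

Conversely, suppose that $|\hat B|\le C$. All norms are equivalent on the Laurent polynomials with exponents between $-4$ and $4$. The range $x\in[1,2]$ therefore gives $h\ge c\sum_{l\ge0}|f_l|$, and the range $y\in[1,2]$ gives $h\ge c\sum_{l\le0}|f_l|$. If $|\hat B|<1$, the range $|\hat B|\le x\le1$ gives
$$h\ge c|f_0|\log(1/|\hat B|)-C\sum_{l\ne0}|f_l|.$$
Together these show that $h\ge c\Psi$ when $|\hat B|\le C$.

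Since $n\ge3$, we have $0<\|\hat B\|_2\le C$. Put
$$\bar\Psi=\|f_0\|_2\log\big(e+1/\|\hat B\|_2\big)+\sum_{l\ne0}\|f_l\|_2.$$
By (1.1), every fixed moment of $|\log(|\hat B|/\|\hat B\|_2)|$ is bounded. Hence $\|\Psi\|_2\le C\bar\Psi$. Again by (1.1), both $|\hat B|\le C$ and $\Psi\ge c\bar\Psi$ hold on a set of Gaussian measure at least $\frac12$. Hence $\|h\|_1\ge c\bar\Psi$.

By (A.6), the density of $\hat v$ has $L^2$ norm at most $C$, and $\mathbb Ee^{(v_1^2+v_2^2)/4}\le C$. Let $\xi=(\xi_1,\xi_2,\hat v)$, where $\xi_1,\xi_2$ are new independent standard Gaussians. Then $\mathbb P(\xi\in\mathcal E)\le C\gamma(\mathcal E)^{1/2}$, and (3.2) follows from (1.1). ∎
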